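# Constrained Matching Problems for Which One Round of Cuts Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In manpower scheduling, a type of machine prescribes which sets of its jobs may be filled together. We determine the types for which one round of Chvátal–Gomory cuts always turns the natural relaxation of the resulting matching problem into its integer hull, and we describe that hull. For every other type and all large $k$, some instance with $k$ machines needs a number of rounds at least linear in $k$. For the independent sets of a matroid, one round always suffices if and only if the matroid has no $M(K_4-e)$ minor.

## 1. Introduction

Hefner and Kleinschmidt [HK1], [HK2] studied matchings of workers to jobs in which one job of a machine may be filled only if another one is. For machines with at most two jobs they found a complete linear description, and they showed that its inequalities have Chvátal rank at most one. We ask for which types of machines this remains true, and what happens for the others.

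A *rule* is a nonempty family $\mathcal F$ of subsets of a finite set $U$ of *jobs*. Let $P(\mathcal F)$ be the convex hull of the incidence vectors $\chi^F$, $F\in\mathcal F$. The *sum* of rules on disjoint sets consists of the unions of one member from each rule. The sum $k\mathcal F$ of $k$ copies of $\mathcal F$ models $k$ machines of one type.

Let $G=(V,E)$ be a graph with $U\subseteq V$, and call the nodes outside $U$ *free*. An *$\mathcal F$-matching* is a matching whose set of matched jobs belongs to $\mathcal F$. The convex hull $M(G,\mathcal F)$ of these matchings is the integer hull of
$$Q(G,\mathcal F):=\{x\in\mathbb R^E_+ \mid x(\delta(v))\le 1\text{ for free }v,\ \ (x(\delta(u)))_{u\in U}\in P(\mathcal F)\}.$$
For master/slave constraints this is the relaxation used in [HK2].

By a *cut* for a rational polytope $Q$ we mean an affine function $g$, with integer coefficients and integer constant term, such that $g>-1$ on $Q$. The Chvátal closure $Q'$ is the set of points at which all cuts are nonnegative. Put $Q^{(0)}=Q$ and $Q^{(r+1)}=(Q^{(r)})'$. The *rank* of $Q$ is the least $r$ for which $Q^{(r)}$ is the integer hull $Q_I$.

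A rule is a *delta-matroid* if for all $X,Y\in\mathcal F$ and $u\in X\triangle Y$ there is $v\in X\triangle Y$, possibly $v=u$, with $X\triangle\{u,v\}\in\mathcal F$. By the Gelfand–Serganova theorem [BGW], this *exchange axiom* holds if and only if adjacent vertices of $P(\mathcal F)$ always differ in at most two coordinates.

For a member $F$ of a delta-matroid we define the *exchange graph* $\Gamma_F$ on $U$ and one new node $o$. It has the edge $uv$ if $F$ and $F\triangle\{u,v\}$ give adjacent vertices of $P(\mathcal F)$, and the edge $ou$ if $F\triangle\{u\}\in\mathcal F$.

A *domino* is a 6-cycle with one chord, which joins opposite nodes. A graph is *bipartite distance-hereditary* if it has no induced domino and all its induced cycles have length four. We call a rule *tame* if it is a delta-matroid whose exchange graphs are all bipartite distance-hereditary.

**Theorem 1.** *There are absolute constants $\varepsilon>0$ and $k_0$ such that the following holds.*

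(i) *If $\mathcal F$ is tame, or a sum of any number of tame rules, then $Q(G,\mathcal F)$ has rank at most one for every graph $G$.*

(ii) *If $\mathcal F$ is not tame, then for every $k\ge k_0$ there is a forest $G$ such that $Q(G,k\mathcal F)$ has rank at least $\varepsilon k$.*

Thus, if any bounded number of rounds suffices for a type of machine, then one round does.

The closest earlier result is due to Kaparis, Letchford and Mourtos [KLM]. They showed that the parity polytope of a laminar matroid is affinely congruent to a perfect $b$-matching polytope. They also showed that, for any matroid, the Chvátal–Gomory cuts can be derived as $\{0,\frac12\}$-cuts from laminar families of rank constraints. We determine exactly when these cuts suffice for every graph. The resulting class is much larger than that of laminar matroids, and almost all of its members are nonrepresentable.

Matchings under delta-matroid constraints were studied algorithmically in [KT]. The weakness of linear relaxations for specially constructed matroids was shown in [LSV]. Our question differs from the Edmonds–Johnson property of matrices (see [D]), which requires rank at most one for all right-hand sides. Here the right-hand sides are fixed and the graph varies.

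In Section 2 we describe $M(G,\mathcal F)$ for tame rules. In Section 3 we find small obstructions to tameness, and in Section 4 we use them to prove the lower bound. Section 5 treats master/slave and matroid constraints.

## 2. The Polytope $M(G,\mathcal F)$

Two nonzero vectors in $\{0,\pm1\}^V$ are *compatible* if their supports are disjoint, or if one arises from the other, up to sign, by setting entries to zero. Consider a system $a_iy\le b_i$ with rows of this kind and integers $b_i$. It is *laminar* if all its rows are pairwise compatible. It is *locally laminar* if any two rows that are tight at a common feasible point are compatible.

After sign changes of rows and columns, the matrix of a laminar system is the incidence matrix of a laminar family, so it is totally unimodular. Hence a polytope defined by a locally laminar system is integral.

Let $\deg x:=(x(\delta(v)))_{v\in V}$. Write $s_i(y):=b_i-a_iy$ and $s_i(x):=s_i(\deg x)$. A set $T$ of rows is *odd* if $\sum_{i\in T}b_i$ is odd. Let $S_T$ be the set of nodes at which $\sum_{i\in T}a_i$ is odd, and let $\delta(S_T)$ be the set of edges with exactly one end in $S_T$.

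**Theorem 2.** *Let a locally laminar system define a polytope $P\subseteq\mathbb R^V$, and let $Q=\{x\in\mathbb R^E_+\mid \deg x\in P\}$. Then $Q_I$ consists of the points of $Q$ which satisfy the blossom inequalities*
$$\sum_{i\in T}s_i(x)+x(\delta(S_T))\ge 1\qquad\text{for all odd }T.\tag{1}$$
*In particular, $Q'=Q_I$.*

*Proof.* The left side $\varphi$ of (1) is nonnegative on $Q$. It has even coefficients and an odd constant term, so $(\varphi-1)/2$ is a cut. For a system $\Sigma$, let $B(\Sigma)$ be the set of points of its $Q$ that satisfy (1). We must show that $B(\Sigma)\subseteq Q_I$.

First let $\Sigma$ be laminar, where $P$ may now be unbounded. We use the theorem of Edmonds and Johnson ([EJ]; see [S, Chapter 36]). Suppose that the absolute values in each column of an integer matrix $A$ sum to at most two, and that $r$ is integral. Then the integer hull of $\{z\ge0\mid Az=r\}$ is obtained by adding $z(C_J)\ge1$ for each set $J$ of rows with $r(J)$ odd. Here $C_J$ is the set of columns whose sum over $J$ is odd.

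Write our rows as equations $a_i\deg x+s_i=b_i$ in nonnegative variables $x,s$. Inclusion of supports arranges the rows in a rooted forest, where rows of equal support are placed in a chain. From each equation subtract the original equations of its children, with the signs that cancel their supports. Now each $x(\delta(v))$ occurs in at most one equation and each $s_i$ in at most two, always with coefficient $\pm1$. So the theorem applies. The row transformation is unimodular, so the sums of the new equations modulo two are exactly the sums of the old ones. The added inequalities are therefore (1).

For a locally laminar $\Sigma$ we use induction on the number of distinct vectors $a_i$, counted up to sign. We may assume $P\neq\emptyset$. We discard rows that are nowhere tight on $P$, which preserves $P$ and can only enlarge $B(\Sigma)$. Let $x$ be a vertex of $B(\Sigma)$. Call a row *critical* if it lies in an odd set for which (1) is tight at $x$.

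Suppose that every critical row is compatible with all rows. Then the critical rows and the rows tight at $x$ form a laminar system $\Sigma_0$. All constraints of $B(\Sigma)$ that are tight at $x$ are constraints of $B(\Sigma_0)$. So $x$ is a vertex of $B(\Sigma_0)$ and is integral.

Otherwise, (1) is tight at $x$ for some odd $T$, and some $i\in T$ is incompatible with another row. Let $\Sigma^*$ consist of the rows that are tight together with $i$ somewhere on $P$, and of a new row $i^*$ with slack $s_{i^*}=1-s_i$. All rows of $\Sigma^*$ are compatible with $i$, so $\Sigma^*$ has fewer distinct vectors than $\Sigma$.

We claim that every solution $y$ of $\Sigma^*$ lies in $P$. If $y\notin P$, take $y^0\in P$ with $s_i(y^0)=0$, and let $y'$ be the last point of $P$ on the segment from $y^0$ to $y$. Then $s_i(y')<1$, and some row $l$ that is tight at $y'$ is violated by $y$. The face $s_l=0$ of $P$ has a vertex with $s_i<1$. Since $P$ is integral, $s_i=0$ at this vertex. Thus $l$ belongs to $\Sigma^*$, a contradiction. The claim also shows that $\Sigma^*$ is locally laminar.

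By induction it remains to prove $x\in B(\Sigma^*)$. Tightness for $T$ gives
$$s_{i^*}(x)=\sum_{l\in T-i}s_l(x)+x(\delta(S_T))\ge0.$$
Odd sets of $\Sigma^*$ avoiding $i^*$ are odd sets of $\Sigma$. If an odd set $J$ contains $i^*$, then $J'=(J-i^*)\triangle(T-i)$ is an odd set of $\Sigma$ with $S_{J'}=S_J\triangle S_T$. Hence
$$\begin{aligned}1&\le\sum_{l\in J'}s_l(x)+x(\delta(S_{J'}))\\&\le\sum_{l\in J-i^*}s_l(x)+x(\delta(S_J))+\sum_{l\in T-i}s_l(x)+x(\delta(S_T))\\&=\sum_{l\in J}s_l(x)+x(\delta(S_J)).\qquad\square\end{aligned}$$

**Lemma 1.** *If $\mathcal F$ is tame, then $P(\mathcal F)$ is defined by a locally laminar system.*

*Proof.* Fix $F\in\mathcal F$. Put $z_u=1-y_u$ for $u\in F$ and $z_u=y_u$ otherwise. In these coordinates, the tangent cone of $P(\mathcal F)$ at $\chi^F$ is obtained by forgetting $z_o$ in the cone generated by the incidence vectors of the edges of $\Gamma_F$. The latter cone is a product over the components of $\Gamma_F$.

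Let $K$ be a component, let $\sigma=\pm1$ on its two color classes, and write $\ell(L)=\sum_{v\in L}\sigma_vz_v$. We claim that the cone of $K$ is defined by $\ell(K)=0$ and inequalities $\ell(L)\ge0$ or $\ell(L)\le0$ whose sets $L$ form a laminar family.

By [BM], $K$ arises from a single node by repeatedly adding a node $v'$ which is either pendant at a node $v$ or a nonadjacent twin of a nonisolated node $v$. In the first case the new cone is obtained by substituting $z_v-z_{v'}$ for $z_v$ and requiring $z_{v'}\ge0$. In the second case we substitute $z_v+z_{v'}$ and require $z_v,z_{v'}\ge0$. Both operations add $v'$ to the sets containing $v$ and introduce singletons. This proves the claim.

The cone of $K$ has dimension $|K|-1$. Hence the equations of the components avoiding $o$ define the affine hull of $P(\mathcal F)$. They have disjoint supports, so as equations in $y$ they are, up to sign, independent of $F$. Choose once and for all a reference node in each of these components, and use $o$ in the remaining one. Using $\ell(K)=0$, replace each set $L$ containing a reference node by $K\setminus L$. This preserves laminarity. Dropping the equation containing $z_o$, we obtain a laminar description of each tangent cone whose inequalities vanish on the reference nodes.

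Each facet has, up to positive scaling, one defining inequality that vanishes on the reference nodes. This inequality occurs in the description at every vertex of the facet. Two facets that meet share a vertex. So the facet inequalities and the equations, written as pairs of inequalities, form a locally laminar system. $\square$

The systems of different machines have disjoint supports, as do the bounds $0\le y_v\le1$ of the free nodes. Their union is locally laminar, and Theorem 1(i) follows.

## 3. Rules Which Are Not Tame

*Twisting* a rule by a set $F$ replaces each member $X$ by $X\triangle F$. This reflects the polytope and preserves the exchange graphs. A *minor* is the rule of a nonempty face obtained by fixing coordinates to 0 or 1, with those coordinates removed. The exchange graphs of a minor are induced subgraphs of the original ones, so minors of tame rules are tame.

Let $\emptyset$ belong to a delta-matroid and put $\Gamma=\Gamma_\emptyset$. We write $[uv\cdots]$ for the incidence vector of $\{u,v,\dots\}\setminus\{o\}$. The neighbors of $o$ are called *marked*. No two marked jobs $u,v$ are adjacent, since $[uv]=[u]+[v]$ is not an extreme direction. Conversely, in any graph with no triangle through $o$, each edge vector spans an extreme ray of the cone of all edge vectors.

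The polytope lies in the cone generated by the edge vectors of $\Gamma$. Writing $N(W)$ for the set of neighbors of $W$, it therefore satisfies
$$y(W)\le y(N(W))\quad\text{for every set }W\text{ of pairwise nonadjacent unmarked jobs.}\tag{2}$$

**Lemma 2.** *A delta-matroid which is not tame has a twisted minor containing $\emptyset$ whose graph $\Gamma$ has one of the following forms.*

(A) *There are three jobs, and they form a triangle.*

(B) *There is a path $a,e,f,b$ of jobs in which $e$ and $f$ have no other neighbors. There are edges $ac$ and $bd$ with $c,d$ off this path, and either $cd$ is an edge or $c=d=o$. There are no further jobs.*

(C) *The jobs are $b,c,d,e,f$, and the edges are $ob,oc,oe,bd,bf,cd,ef$.*

*Proof.* We first show how to shorten a path. This is the analogue of pivoting in fundamental graphs, as used for series-parallel graphs in [ACFM]. Let $a,e,f,b$ be an induced path of jobs, where $a$ is unmarked and $e,f$ have no other neighbors. We claim that the minor $y_e=y_f=1$ has the exchange graph $\Gamma^*=\Gamma-e-f+ab$ at $\emptyset$.

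In any representation of a point with $y_e=y_f=1$ by edge vectors, $ae$ and $fb$ have the same coefficient. So the minor lies in the cone of $\Gamma^*$. It remains to show that the job set $X$ of each edge of $\Gamma^*$ belongs to the minor.

If $a\notin X$, apply the exchange axiom to $X$, $\{e,f\}$ and the element $e$. By (2) the resulting set contains $f$, so it is $X\cup\{e,f\}$. The case $b\notin X$ is symmetric. For $X=\{a,b\}$, apply the axiom to $\{b,f\}$, $\{a,e\}$ and $a$. By (2) the result contains $e$, so it is $\{a,b,e,f\}$. This proves the claim.

Now take a minor which is not tame and has as few jobs as possible. Twist it so that $\Gamma$ has an induced subgraph $Z$ which is a domino or a cycle of length other than four. By minimality, every such subgraph contains all jobs. If $Z$ is a triangle we have (A).

Let $Z$ be a cycle of length at least five through $o$. Lengths five and six give (B). A longer cycle could be shortened by two, contrary to minimality.

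Let $Z$ be a cycle of length at least five avoiding $o$. If it has two or more marked jobs, they divide it into arcs of length at least two. An arc of length at least three forms with $o$ an induced cycle of length at least five that misses a job. If all arcs have length two, then two consecutive arcs form with $o$ a domino that misses a job. So at most one job is marked, and $Z$ can be shortened by two. By minimality it has length six, which gives (B).

Finally let $Z$ be the cycle $a,e,f,b,d,c$ with chord $ab$. If $o$ is an end of the chord we have (C). If $o$ is another node of $Z$ we have (B), up to symmetry. Suppose $o\notin Z$. If $e,f$ are both unmarked, or $c,d$ are, we again have (B). Otherwise we may assume that $c$ is marked, together with $f$ or $e$. In the first case $o,c,a,b,f$ induce a 5-cycle. In the second case $o,c,d,b,f,e$ induce a 6-cycle or a domino. Both contradict minimality. $\square$

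## 4. Limits of a Cutting Plane Approach

A *literal* of a job $u$ is $y_u$ or $1-y_u$. A *link* requires a sum of literals of distinct jobs to be at most one, or exactly one. For example, $y_u=y_v$ and $y_u=y_v+y_w$ are links.

**Lemma 3.** *For each of $k$ machines choose a nonempty face of $P(\mathcal F)$. Choose links so that each job occurs in at most one. Let $R$ be the set of points in the product of the faces that satisfy the links. Then there is a forest $G$ such that the rank of $Q=Q(G,k\mathcal F)$ is at least that of $R$.*

*Proof.* Create a free node for each link. Join it to $u$ by an edge if the link contains $y_u$, and by a path through a new free node if it contains $1-y_u$. Give every remaining job a free pendant neighbor.

Consider the face of $Q$ on which the machines lie in the chosen faces, and the middle nodes of the paths and the nodes of the equality links are saturated. On this face each edge variable equals a literal. So the face is $\psi(R)$ for an injective integer affine map $\psi$, and it meets $Q_I$ in $\psi(R_I)$. Composing cuts with $\psi$ shows inductively that $\psi(R^{(r)})\subseteq Q^{(r)}$. $\square$

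Twisting only interchanges literals, so we may build $R$ from copies of twisted minors. Unused machines are fixed at a vertex.

Large facet coefficients are a known source of rank bounds (see [CCH], [BFHW]). The following lemma extracts a linear bound from a doubling relation.

**Lemma 4.** *Let $R$ be a rational polytope, let $h$ be an affine function that is nonnegative on $R_I$, and let $\Phi=\{y\in R_I\mid h(y)=0\}$. Let $v_1,\dots,v_n$ be integer vectors such that*

(a) *for some $u\in\Phi$, the point $u+v_1/2$ lies in $R$ and $h$ is negative there;*

(b) *for $j<n$, the vector $v_j-2v_{j+1}$ is a sum of at most six differences of points of $\Phi$.*

*Then $R$ has rank at least $n/5$.*

*Proof.* A bar denotes the linear part of an affine function. We have $\bar h(v_j)=2^{1-j}\bar h(v_1)<0$. So it suffices to find, whenever $j=5r+1\le n$, some $u\in\Phi$ with $u+v_j/12\in R^{(r)}$. For $r=0$ this follows from (a) by convexity.

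Assume it for $r$, and let $v=v_{j+5}$. By (b) and convexity, $v_j=32v+186(p-q)$ with $p,q\in\Phi$. Let $g$ be a cut for $R^{(r)}$. Since $g\ge0$ on $\Phi$,
$$12g(u)+186g(p)+32\bar g(v)>-12.$$
If $\bar g(v)<0$, then $-12\ge12\bar g(v)$ by integrality, and so
$$12g(u)+186g(p)+20\bar g(v)\ge0.$$
This also holds if $\bar g(v)\ge0$. With $u'=(12u+186p)/198\in\Phi$ we obtain $u'+\frac{20}{198}v\in R^{(r+1)}$. As $\frac{20}{198}>\frac1{12}$, convexity completes the step. $\square$

*Proof of Theorem 1(ii).* A *cell* is a linked system as in Lemma 3 with at most nine machines, together with two literals $\alpha,\beta$ and a sum $\gamma$ of one or two literals. These literals belong to distinct jobs that occur in no link. We require that all integer solutions satisfy $\gamma\ge|\alpha-\beta|$. We also require integer solutions $O,A,B,X,Y^1,Y^2$ whose values $(\alpha,\beta,\gamma)$ are, in this order,
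$$000,\quad101,\quad011,\quad110,\quad001,\quad001,$$
and which satisfy
$$O+A+B=X+Y^1+Y^2.\tag{3}$$

Suppose $\mathcal F$ is not a delta-matroid. Then $P(\mathcal F)$ has an edge along which literals of at least three jobs have a common value ranging over $[0,1]$. Take nine copies of this edge, with values $m_{ij}$ for $1\le i,j\le3$. Impose $\sum_i m_{i\pi(i)}=1$ for all six permutations $\pi$, which uses two jobs of each copy.

These equations force $m_{ij}=\lambda_i+\mu_j$ for some reals $\lambda_i,\mu_j$. So the integer solutions are the incidence matrices of the three rows and of the three columns. Call them $O,A,B$ and $X,Y^1,Y^2$. With $\alpha=m_{21}$, $\beta=m_{31}$ and $\gamma=1-m_{11}$ we have a cell.

If $\mathcal F$ is a delta-matroid, apply Lemma 2. In case (B) put $\alpha=y_e$, $\beta=y_f$, $\gamma=y_a+y_b$. By (2) we have a cell, with solutions $[cd],[ae],[bf],[ef],[ac],[bd]$.

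In case (A), call the jobs $1,2,3$. The rule contains the four even sets and at most one singleton. If it contains an odd set, we may assume that it contains $\{3\}$ but neither $\{1\}$ nor $\{2\}$; when $\{1,2,3\}$ is the only odd member, twist by $\{1,2\}$. Then $(\alpha,\beta,\gamma)=(y_1,y_2,y_3)$ gives a cell with $Y^1=Y^2=[3]$.

Thus we have a cell, or the minor (C), or the minor consisting of the even subsets of three jobs. In the first two cases we use the weights $w_n=1$ and $w_j=\sum_{l>j}w_l$ for $j<n$, and their sum $\omega$.

*Case 1: a cell.* Take $n$ cells, indexed by subscripts, with the further links
$$\alpha_1+\beta_1+\dots+\beta_n\le1,\qquad \alpha_{j+1}=\gamma_j\quad(j<n).$$
Put $\tau_j=\gamma_j-\alpha_1-\beta_1-\dots-\beta_j$ and $h=\sum_jw_j\tau_j$. At an integer solution all $\tau_j\ge-1$. If $j$ is the first index with $\tau_j\ne0$, then $\alpha_j=\alpha_1+\beta_1+\dots+\beta_{j-1}$. Hence $\alpha_j+\beta_j\le1$ and $\gamma_j\ge\alpha_j+\beta_j$, so $\tau_j\ge1$. By the choice of weights, $h\ge0$ on $R_I$.

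Take $O$ as the origin in each cell, and let $S_j=A_j+\dots+A_n$. The points
$$0,\qquad S_1,\qquad T_j=B_j+S_{j+1},\qquad Z^i_j=Y^i_j+X_{j+1}\qquad(j<n,\ i=1,2)$$
are integer solutions with $h=0$. For $v_j=X_j-S_j$, equation (3) gives
$$v_j-2v_{j+1}=(T_j-Z_j^1)+(0-Z^2_j).$$
The point $S_1/2+v_1/2=X_1/2$ lies in $R$ and has $h=-\omega$. By Lemma 4 the rank is at least $n/5$, with at most $9n$ machines.

*Case 2: the minor (C).* Apply the exchange axiom to $\{c,d\}$, $\{b,f\}$ and $f$. By (2), the set $\{b,c,d,f\}$ belongs to the rule. We now denote coordinates by the names of their jobs. Applying (2) to $\{f\}$, $\{d\}$ and $\{d,f\}$ shows that all members satisfy
$$b\ge f(1-e)+d(1-c).\tag{4}$$

Take $2n$ copies, indexed by $(j,t)$ with $1\le j\le n$ and $t=\pm1$. For both $t$ impose
$$f_{1,t}+\sum_j(e_{j,t}+c_{j,-t})\le1,\qquad b_{j,t}=f_{j+1,t}+d_{j,-t}\quad(j<n).$$
Let $h=\sum_t(\sum_jw_jb_{j,t}-\omega f_{1,t})$. We claim that integer solutions satisfy
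$$\sum_jw_j\bigl(f_{j,t}(1-e_{j,t})+d_{j,-t}(1-c_{j,-t})\bigr)\ge\omega f_{1,t}.$$
Let $f_{1,t}=1$, so that all $e_{j,t}$ and $c_{j,-t}$ vanish. Let $l$ be largest with $f_{1,t}=\dots=f_{l,t}=1$. If $l=n$ the claim holds. Otherwise $b_{l,t}=1$ forces $d_{l,-t}=1$, and the left side is at least $w_1+\dots+w_l+w_l=\omega$. Summing over $t$ and using (4), we get $h\ge0$ on $R_I$.

Let $S_{j,t}=\sum_{l\ge j}[bf]_{l,t}$. For $j<n$ put
$$\begin{aligned}Z^1_{j,t}&=S_{1,t}-S_{j+1,t}+[bd]_{j,-t}+[ef]_{j+1,-t},\\ Z^2_{j,t}&=S_{1,t}-S_{j+1,t}+[bd]_{j,-t}+[cd]_{j,t}.\end{aligned}$$
These points, as well as $S_{1,t}$, $[e]_{j,t}$ and $[c]_{j,t}$, are integer solutions with $h=0$. For $v_{j,t}=[ef]_{j,t}-S_{j,t}$ we have
$$v_{j,t}-v_{j+1,t}-v_{j+1,-t}=([e]_{j,t}-[c]_{j,t})+(Z^2_{j,t}-Z^1_{j,t})+(S_{1,-t}-Z^1_{j,-t}).$$
So the vectors $v_j=v_{j,1}+v_{j,-1}$ satisfy (b). The point $\frac12\sum_tS_{1,t}+v_1/2=\frac12\sum_t[ef]_{1,t}$ lies in $R$ and has $h=-\omega$. The rank is again at least $n/5$, now with $2n$ machines.

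*Case 3: the even subsets of three jobs.* We adapt to cubic graphs the method used for Tseitin's parity systems in [BGHMP]. There is $\eta>0$ such that for every large even $n$ some 2-edge-connected cubic graph $H$ on $n$ nodes satisfies $|\delta(W)|\ge\eta|W|$ whenever $|W|\le n/2$ (see [B], [W]).

Place a machine at each node, with one job for each incident edge. Link the two jobs of each edge by equality, except on one edge, where their sum must be one. We can then regard $R$ as a polytope in $\mathbb R^{E(H)}$. At each node it imposes the convex hull of the 0/1 solutions of a parity equation. The equations are inconsistent, so $R_I=\emptyset$.

For any set $L$ of fewer than $\eta n/8$ edges, $H-L$ has a 2-edge-connected component with more than $n/2$ nodes. We call it the *core*. To see this, choose a 2-edge-connected component $K$ such that every component $W$ of $H-L-V(K)$ has at most $n/2$ nodes; a weighted centroid in the forest of bridges provides one. At most one edge of $\delta_H(W)$ lies outside $L$, so at least half of them lie in $L$. Summing over $W$ gives $\eta(n-|V(K)|)\le4|L|<\eta n/2$.

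A *$t$-state* is a vector which, for some $L$ with $|L|\le t$, equals $\frac12$ on the edges of the core $K$, is 0 or 1 elsewhere, and satisfies the parity equations outside $K$. We show by induction on $r$ that all $t$-states lie in $R^{(r)}$ if $r+t<\eta n/8$. For $r=0$ this holds because each node of $K$ meets at least two edges of value $\frac12$.

Let $y$ be a $t$-state with $r+1+t<\eta n/8$. Partition $E(K)$ into series classes, two edges being in the same class if their removal disconnects $K$. For a class $C$ and $e\in C$, the components of $K-C$ are the 2-edge-connected components of $K-e$, and $C$ joins them in a ring. One of them is the core $K^*$ of $H-L-e$.

Going around the ring, assign 0/1 values to $C$ so that, for each component other than $K^*$, the sum of its parity equations holds. There are two such assignments, and they are complementary. Let $y_C^+$ and $y_C^-$ arise from $y$ by inserting them.

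In each component other than $K^*$ the equations can now be solved on its edges, since it is connected. Each of its edges lies on a cycle, so it has value one in half of the solutions. Thus $y_C^\pm$ are averages of $(t+1)$-states and lie in $R^{(r)}$. So does their midpoint $y$.

Suppose a cut $g$ for $R^{(r)}$ has $g(y)<0$. Then $g(y)=-\frac12$. The vector $y-\frac12\sum_C(y_C^+-y_C^-)$ is integral, so $g(y_C^+)-g(y_C^-)$ is a nonzero integer for some $C$. One of $g(y_C^\pm)$ is then at most $-1$, a contradiction. Hence $y\in R^{(r+1)}$.

The vector $(\frac12,\dots,\frac12)$ is a 0-state, so $R$ has rank at least $\eta n/8$. In all three cases Lemma 3 completes the proof. $\square$

## 5. Master/Slave and Matroid Constraints

Every rule with at most two jobs is tame, so Theorem 1(i) contains the rank statement of [HK2]. Now consider any weakly connected dependence digraph with at least three nodes. Making all its inequalities $y_u\le y_v$ tight gives an edge of the polytope from $\emptyset$ to the set of all jobs, so the rule is not a delta-matroid. Hence every such component leads to rank at least linear in the number of its copies.

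For matroids the criterion has a short form. Let $M(K_4-e)$ be the rank-3 matroid consisting of two three-point lines with a common point. Adding a sixth point in the plane, on neither line, gives $Q_6$, the whirl $\mathcal W^3$ or $M(K_4)$, according as that point lies on zero, one or two three-point lines.

**Theorem 3.** *Let $\mathcal I$ and $\mathcal B$ be the families of independent sets and of bases of a matroid.*

(i) *$Q(G,\mathcal I)$ has rank at most one for every $G$ if and only if the matroid has no $M(K_4-e)$ minor.*

(ii) *$Q(G,\mathcal B)$ has rank at most one for every $G$ if and only if the matroid has no $Q_6$, $\mathcal W^3$ or $M(K_4)$ minor.*

*Proof.* Minors of these rules correspond to matroid minors. Suppose the rank exceeds one for some $G$. Then the rule is not tame, and Lemma 2 applies.

In the exchange graph at an independent set $I$, all jobs of $I$ are marked, and every edge between jobs has an end in $I$. This excludes (A) and (B). In (C), the set $I=\{b,c,e\}$ is a basis with fundamental circuits $\{b,c,d\}$ and $\{b,e,f\}$. So the minor is $M(K_4-e)$.

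For bases, the exchange graph is the bipartite fundamental graph together with the isolated node $o$. So (B) holds with six jobs. By symmetry the basis is $\{a,d,f\}$. Then $\{a,e,f\}$ and $\{a,c,d\}$ are lines and $b$ lies on neither, which gives one of the three matroids.

Conversely, twist any of the four matroids by the basis just named, and put $a=o$ for $M(K_4-e)$. Take one copy, with the links $y_e+y_f\le1$ and $y_c+y_d\le1$. By (2), all integer solutions satisfy $y_d+y_f\le y_b$. The point $p=\frac12([ef]+[cd])$ lies in $R$, and
$$2p+[ae]+[ac]+[bf]+[bd]=(2,\dots,2).$$
For every cut $g$, the number $2g(p)+g([ae])+g([ac])+g([bf])+g([bd])$ is therefore even. It is greater than $-2$, hence nonnegative. So $(\frac13,\dots,\frac13)$ lies in $R'\setminus R_I$, and Lemma 3 applies. $\square$

Laminar matroids have infinitely many excluded minors, of which $M(K_4-e)$ is the smallest [FO]. Only this one matters for the rank.

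To see how much is gained, let $r=\lfloor n/2\rfloor$, and let $\mathcal C$ be a family of $r$-subsets of an $n$-set $U$ with pairwise intersections of size at most $r-3$. The system
$$0\le y\le1,\qquad y(U)\le r,\qquad y(C)\le r-1\quad(C\in\mathcal C)$$
describes the independent sets of a sparse paving matroid. It is locally laminar, because $y(C)+y(C')\le2r-3$ for distinct $C,C'\in\mathcal C$. For large $n$ a greedy choice gives $|\mathcal C|\ge\binom nr/n^4$, and every subfamily gives a different matroid. At most $2^{n^3/4}$ matroids on $n\ge12$ elements are representable [N]. Thus the blossom inequalities (1) describe the matroid matching polytopes of doubly exponentially many matroids, almost all of them nonrepresentable.
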